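\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,titlesec,hyperref}
\usepackage[margin=3cm]{geometry}
\titleformat{\subsection}[runin]{\normalfont\itshape}{\thesubsection\hspace{8pt}}{3pt}{}[.]

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Law{\mathcal{L}}
\newcommand\ind{\mathbf{1}}
\newcommand\Z{\mathcal{Z}}
\newcommand\D{\mathcal{D}}
\newcommand\X{\mathcal{X}}
\newcommand\B{\mathcal{B}}
\newcommand\cP{\mathcal{P}}
\newcommand\cF{\mathcal{F}}
\newcommand\eps{\varepsilon}
\newcommand\tmix{t_{\mathrm{mix}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp convergence rate and cutoff for Elo rating systems}
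\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $N$ players meet at random, their Elo ratings form a Markov chain on an unbounded state space. Cortez and Tossounian proved that this chain converges exponentially fast in the 2-Wasserstein distance $W_2$, with a rate that is not explicit and degrades with $N$. In this article we find the true rate to leading order in the $K$-factor. For bounded skills and a smooth prediction function, we show that $W_2^2$ decays at rate $\frac{4K}{N-1}(\lambda+O(\sqrt K))$ per game, where $\lambda$ is the spectral gap of an explicit Laplacian matrix. We prove both the upper and the lower bound, for all times and with an error term uniform in $N$. We also prove that, for every fixed admissible $K$, the chain has a Wasserstein cutoff as $N\to\infty$, after order $N\log N$ games. For small $K$, and when no skill is isolated, the cutoff occurs at $(1+O(\sqrt K))N\log N/(4K\lambda)$.
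\end{abstract}

\section{Introduction}

\subsection{Elo rating}

The Elo system \cite{Elo} estimates the strengths of competitors from the outcomes of their games. Player $i\in\{1,\dots,N\}$ has a rating $x_i$ and an unknown true skill $\rho_i$. A game between $i$ and $j$ produces a random score $S^{ij}\in[-1,1]$ with mean $b(\rho_i-\rho_j)$, where $b$ is an odd increasing function, most often the logistic $b(s)=\tanh(Ls)$. The vector of ratings then moves from $x$ to
\begin{equation}\label{eq:rule}
x+K\{S^{ij}-b(x_i-x_j)\}(e_i-e_j),
\end{equation}
where $K>0$ is the \emph{$K$-factor} and $(e_i)$ is the canonical basis. Drawing a uniform pair and a fresh score at each step defines the \emph{Elo process} $X_t=(X_t^1,\dots,X_t^N)$, a Markov chain on $\Z_N=\{x\in\RR^N:\sum_ix_i=0\}$. It has a unique stationary distribution $\pi$, and we ask how many games it needs to get there.

\subsection{Relevant literature, main results, and methodology}

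Weak convergence to $\pi$ is due to Aldous \cite{Ald}. The work closest to ours is that of Cortez and Tossounian \cite{CT}. Their main theorem gives, for small $\theta>0$, a number $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:CT}
W_2^2(\Law(X_t),\pi)\le C(1-\kappa)^t\,\EE\big[(1+\|X_0\|^2)e^{\theta\|X_0\|}\big].
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm and $W_2$ is the associated Wasserstein distance. For the logistic function and fixed $K$, the value of $\kappa$ produced by their proof is exponentially small in a power of $N$. They leave open the behavior of the optimal $\kappa$.

Olesker-Taylor and Zanetti \cite{OZ} obtain an explicit rate for a modified chain, whose ratings are projected onto a box $[-M,M]^N$ after each game; see also \cite{Zan}. For uniform pairs, their rate is a constant times $e^{-2M}K/N$. Like the bounds for strongly convex stochastic gradient descent \cite{DDB}, it rests on the least curvature over the whole state space, which is zero without the projection. Approximate time constants for Elo are discussed in \cite{ZSKS,Szc}. Nozawa \cite{Noz} proves moment bounds uniform in $N$ for a model with rating-based matching. We know of no earlier matching bounds on the rate, and of no cutoff result, for the Elo process.

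The rate turns out to be governed by the matrix
\[
H=\frac1N\sum_{i<j}b'(\rho_i-\rho_j)(e_i-e_j)(e_i-e_j)^\top,
\qquad
\lambda=\min_{h\in\Z_N,\ \|h\|=1}h^\top Hh .
\]
For instance, $\lambda=b'(0)$ when all skills are equal. We work under \ref{A1}--\ref{A5} below; in particular $\|\rho\|_\infty\le R$. Let $P$ be the transition kernel, and put
\[
\X=\{x\in\Z_N:\|x-\rho\|_\infty\le R\},
\qquad
d(t)=\sup_{x\in\X}W_2(\delta_xP^t,\pi).
\]
The set $\X$ contains the usual initial condition $x=0$.

\begin{theorem}[sharp rate of convergence]\label{thm:rate}
There are constants $K_0,C>0$, depending only on $(b,L,R)$, such that the following holds for all $N\ge2$, $K\le K_0$ and $t\ge0$.
\begin{enumerate}[label=(\roman*)]
\item For every initial distribution,
\[
W_2^2(\Law(X_t),\pi)\le C e^{-\frac{4K}{N-1}(\lambda-C\sqrt K)t}
\Big(NK+\sum_{i}\EE\big[(X_0^i-\rho_i)^2e^{C|X_0^i|}\big]\Big).
\]
\item This rate is optimal up to the term $C\sqrt K$:
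\[
\frac1{CN}\,e^{-\frac{4K}{N-1}(\lambda+C\sqrt K)t}
\le d(t)^2\le
CN\,e^{-\frac{4K}{N-1}(\lambda-C\sqrt K)t}.
\]
\end{enumerate}
\end{theorem}

In particular, \eqref{eq:CT} cannot hold with $\kappa>\frac{4K}{N-1}(\lambda+C\sqrt K)$, whatever the prefactor. To leading order, the rate depends on the scores only through their means.

Our second result describes the convergence in a large league. Its first part does not require $K$ to be small. For $\eta>0$, let $\tmix(\eta)=\min\{t:d(t)\le\eta\}$.

\begin{theorem}[cutoff]\label{thm:cutoff}
Fix $b$, $R$ and $K<1/L$, and consider any sequence of leagues with $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For all $\eta,\eta'>0$, we have $\tmix(\eta)\asymp N\log N$ and $\tmix(\eta)/\tmix(\eta')\to1$.
\item Suppose that $K\le K_0$ and that no skill is isolated, in the sense that
\begin{equation}\label{eq:noniso}
\min_i\#\{j:|\rho_j-\rho_i|\le\delta\}\ge N^{1-o(1)}\quad\text{for each }\delta>0.
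\end{equation}
Then, for every $\eta>0$,
\[
\limsup_{N\to\infty}\Big|\frac{4K\lambda}{N\log N}\,\tmix(\eta)-1\Big|\le C\sqrt K .
\]
Here $K_0$ and $C$ depend only on $(b,L,R)$.
\end{enumerate}
\end{theorem}

Thus $d(t)$ falls from arbitrarily large to arbitrarily small values within $o(N\log N)$ games. Condition \eqref{eq:noniso} holds almost surely if the skills are obtained by centering a bounded i.i.d.\ sample.

For the upper bounds we follow \cite{CT} in multiplying the distance between two coupled processes by a Lyapunov function. We differ in giving each player a separate weight, which removes the dependence on $N$. The averaged part of our weight is related to the one used in \cite{Noz}.

The lower bound is the harder part. We construct an eigenfunction of a power of $P$ by perturbing the linearized dynamics. Eigenfunctions are a classical source of lower bounds \cite{Wil}, and Chafa\"i and Fathi \cite{CF} combine them with contraction to prove Wasserstein cutoff for diffusions. In our setting the eigenvalues of $H$ may accumulate at $\lambda$, and the perturbation is not symmetric. Such a perturbation can move the edge of the spectrum by $\log N$ times its norm \cite{Kah}. We avoid this loss by showing that its antisymmetric part is small in a Schatten norm, and then adapting the resolvent estimates of Carleman and Matsaev; see \cite{GK,Nik}.

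\subsection{Assumptions and definitions}

We assume the following throughout.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $X_0,\rho\in\Z_N$ and $\|\rho\|_\infty\le R$, where $R\ge1$.
\item $b:\RR\to(-1,1)$ is odd and $L$-Lipschitz. For each $M>0$, its difference quotients on $[-M,M]$ are at least some $\ell_M>0$.
\item $S^{ij}=-S^{ji}\in[-1,1]$ has mean $b(\rho_i-\rho_j)$, and its support contains $\pm1$.
\item\label{A4} $KL<1$.
\item\label{A5} $b$ is $C^2$, $b''$ is bounded, and $b(+\infty)=1$.
\end{enumerate}
Conditions \ref{A1}--\ref{A4} are those of \cite{CT}. Condition \ref{A5} is additional; it holds for the logistic and the Gaussian prediction functions. The only fact we import from \cite{CT} is that there is a unique stationary distribution $\pi$, and that $\Law(X_t)\to\pi$ weakly from every initial condition.

Unless stated otherwise, $c,C>0$ denote constants that depend only on $(b,L,R)$ and may change from line to line. We write
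\[
\eps=\frac{2K}{N-1},\qquad \ell=\ell_{2R+1},\qquad z=x-\rho .
\]
Each unordered pair is drawn with probability $\eps/(KN)$. Since $\sum_{i<j}(h_i-h_j)^2=N\|h\|^2$ on $\Z_N$, we have $\ell\le\lambda\le L$. The \emph{drift} $\D G$ of an adapted quantity $G$ is $\eps^{-1}$ times the conditional expectation of its next increment.

In the \emph{natural coupling} $(X_t,Y_t)$, used in \cite{OZ,CT}, two Elo processes share all pairs and scores. When they are at $(x,y)$ and $i$ plays $j$, their difference is multiplied by
\begin{equation}\label{eq:Pi}
\Pi=I-Ka_{ij}(e_i-e_j)(e_i-e_j)^\top,
\end{equation}
where $a_{ij}\in[0,L]$ is the average of $b'$ between $x_i-x_j$ and $y_i-y_j$. We write $M_t$ for the product of these matrices over the first $t$ games, so that $X_t-Y_t=M_t(X_0-Y_0)$. When $X_0=Y_0=x$, the matrix $M_t$ is the Jacobian of $x\mapsto X_t$. By \ref{A4}, $\Pi$ is doubly stochastic. Hence $\|X_t-Y_t\|$ and $d(t)$ are non-increasing.

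As for the averaging process \cite{AL}, we can read $M_t$ as the law of a random walk.

\begin{definition}
A \emph{token} is a process $\alpha_t\in\{1,\dots,N\}$, with the next pair and score independent of its past and of that of the ratings, which moves only when its holder plays. It then passes to the opponent with conditional probability at most $KL$.
\end{definition}

A fixed index is a token. If the passing probability is $Ka_{ij}$ and $\alpha_0=i$, then, given the games, $\alpha_t=l$ with probability $(M_t)_{li}$. In one step a token moves to a given player with probability at most $L\eps/N$. Therefore
\begin{equation}\label{eq:offdiag}
\EE(M_t)_{li}\le L\eps t/N\qquad(l\ne i).
\end{equation}

\subsection{Plan of the paper}

Section \ref{sec:process} contains the Lyapunov estimates. Section \ref{sec:upper} derives two contraction bounds from them, one for all $K$ and a sharp one for small $K$. In Section \ref{sec:lower} we construct the eigenfunction and complete the proof of Theorem \ref{thm:rate}. Theorem \ref{thm:cutoff} is proven in Section \ref{sec:cutoff}, and Section \ref{sec:conclusion} lists some remaining questions.

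\section{The Elo process}\label{sec:process}

Given an even integer $p\ge2$, $\theta\in(0,1]$ and $A\ge1$, define
\[
V(s)=\sinh^p(\theta s),\qquad V_i=V(z_i),\qquad \bar V=\frac1N\sum_jV_j,\qquad \Phi_i(x)=V_i+A\bar V .
\]
Set $\gamma=\ell/5000$ and $B=2\gamma p\theta$. In this section, constants may also depend on $p$ and $\theta$.

The drift of the process at $x$ is the vector $F(x)\in\Z_N$ given by
\[
F_i(x)=-\frac1N\sum_j\psi_{ij},\qquad \psi_{ij}=b(x_i-x_j)-b(\rho_i-\rho_j).
\]
Let $m(s)=\min(|s|,1)$. Then $\psi_{ij}$ has the sign of $z_i-z_j$, and
\begin{equation}\label{eq:psi}
\ell\,m(z_i-z_j)\le|\psi_{ij}|\le Cm(z_i-z_j).
\end{equation}
The rate $B$ in the next lemma grows linearly in $p$. This will be essential later.

\begin{lemma}[drift of the individual weights]\label{lem:drift}
For each even $p\ge2$ there is $k_p>0$, and for each $\theta\in(0,1]$ there is $A\ge1$, both independent of $N$ and $K$, such that the following holds if $\theta K\le k_p$.
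\begin{enumerate}[label=(\roman*)]
\item $\nabla\Phi_i\cdot F\le-2B\Phi_i$ on $\Z_N$.
\item Every token satisfies $\D\Phi_\alpha\le-B\Phi_\alpha+CK^{p/2}$.
\item $\EE_x\Phi_i(X_t)\le e^{-B\eps t}\Phi_i(x)+CK^{p/2}$ and $\int\Phi_i\,d\pi\le CK^{p/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\max(1,1/y)\le\coth y\le1+1/y$ for $y>0$, and $\sinh(y+y')\le2\cosh y'\sinh y$ for $0\le y'\le y$. These give
\begin{equation}\label{eq:V}
p\theta V\le|V'|\,m\le2pV,\qquad V(|s|+m(s))\le4^pV(s).
\end{equation}

(i) We first claim that
\begin{equation}\label{eq:local}
-V'(z_i)\psi_{ij}\le-\tfrac12\ell p\theta V_i+CV_j .
\end{equation}
By symmetry, assume $z_i>0$. If $z_j\le z_i-m(z_i)/2$, the claim follows from \eqref{eq:psi} and \eqref{eq:V}. Otherwise $z_j>z_i/2$ and $z_i\le z_j+m(z_j)$, so $V_i\le4^pV_j$. In this case the left side is non-positive when $z_j\le z_i$, and at most $CV'(z_j)m(z_j)\le CV_j$ when $z_j>z_i$. This proves \eqref{eq:local}.

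Next, by antisymmetry,
\[
\nabla\bar V\cdot F=-\frac1{2N^2}\sum_{i,j}\big(V'(z_i)-V'(z_j)\big)\psi_{ij}.
\]
All summands are non-negative. If $z_i\neq0$ and $z_j/z_i\le1/2$, the summand is at least $\ell p\theta V_i/4$, because $V'$ is odd and convex on $[0,\infty)$. Call $i$ \emph{exposed} if $z_i=0$ or if at least $N/8$ indices $j$ satisfy $z_j/z_i\le1/2$. We show that the exposed indices contribute at least $\bar V/9$ to $\bar V$.

Suppose some index is not exposed, say one with a positive coordinate. Then fewer than $N/8$ coordinates are negative. Put $s=\frac1N\sum_jz_j^+=\frac1N\sum_jz_j^->0$. By Markov's inequality, every $i$ with $|z_i|\ge4s$ is exposed. So the non-exposed indices contribute at most $V(4s)$ to $\bar V$. The coordinates in $(-4s,0)$ contribute at most $s/2$ to $\frac1N\sum_jz_j^-$. As $V(y)/y$ increases for $y>0$, the coordinates $z_j\le-4s$ contribute at least $\frac s2\cdot\frac{V(4s)}{4s}=V(4s)/8$ to $\bar V$. This proves the assertion.

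Consequently $\nabla\bar V\cdot F\le-\ell p\theta\bar V/576$. Averaging \eqref{eq:local} over $j$ and taking $A$ large gives (i).

(ii) Let $k=\theta K$ and $y=|\sinh\theta z_i|$. For $|s|\le2K$ we have $|\sinh\theta(z_i+s)|\le e^{2k}y+\sinh2k$. If $k_p$ is small, this gives
\begin{equation}\label{eq:jump}
V(z_i+s)\le2V_i+CK^p,\qquad\text{hence}\qquad\Phi_i(X_{t+1})\le2\Phi_i(X_t)+CK^p .
\end{equation}
Moreover $V''(s)\le p^2\theta^2(\sinh^{p-2}\theta s+\sinh^p\theta s)$. By Taylor's formula and Young's inequality, with $C_p$ independent of $\theta$ and for small $k_p$,
\[
\D V_i-V'(z_i)F_i\le C_p\theta k\,(y^p+y^{p-2}+k^{p-2})\le\tfrac12BV_i+CK^{p/2}.
\]
Thus $\D\Phi_i\le-\frac32B\Phi_i+CK^{p/2}$ for a fixed index. A move of the token to $l$ has probability at most $L\eps/N$, and by \eqref{eq:jump} it adds at most $2V_l+CK^p$ to the weight. So the moves add at most $2L\bar V+CK^p$ to the drift. Taking $A\ge4L/B$ proves (ii).

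(iii) We may assume $B\eps\le1$ by reducing $k_p$. Iterate (ii) for a fixed index, and then let $t\to\infty$ using Fatou's lemma.
\end{proof}

From now on $A$ is as in the lemma. Along a natural coupling, $V_i$ and $\Phi_i$ denote the averages of their values at $X_t$ and at $Y_t$; part (ii) is unaffected. Note that
\begin{equation}\label{eq:avg}
\frac1N\sum_j\Phi_j\le2\Phi_i\quad\text{for every }i.
\end{equation}
Put $w_{ij}=\ind_{i=j}+1/N$ and $\Omega_{ij}=w_{ij}(\Phi_i+\Phi_j)$. For $h,k\in\Z_N$, define
\begin{align*}
q_1(h)&=\|h\|^2,& r_1(h)&=\sum_ih_i^2\Phi_i,\\
q_2(h,k)&=\sum_{i,j}h_i^2k_j^2w_{ij},& r_2(h,k)&=\sum_{i,j}h_i^2k_j^2\Omega_{ij}.
\end{align*}

\begin{lemma}\label{lem:tokens}
Let $\theta K\le k_p$. Any two tokens $\alpha,\beta$ satisfy
\begin{equation}\label{eq:two}
\D w_{\alpha\beta}\le2Lw_{\alpha\beta},\qquad
\D\Omega_{\alpha\beta}\le-(B-8L)\Omega_{\alpha\beta}+CK^{p/2}w_{\alpha\beta}.
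\end{equation}
If $h,k\in\Z_N$ are multiplied by $\Pi$ in the next game, then
\begin{gather}
\D q_1=-\frac2N\sum_{i<j}a_{ij}(1-Ka_{ij})(h_i-h_j)^2,\label{eq:q1}\\
\D r_1\le-Br_1+CK^{p/2}q_1,\qquad
\D r_2\le-(B-8L)r_2+CK^{p/2}q_2.\label{eq:r}
\end{gather}
\end{lemma}

\begin{proof}
Write $\Omega_{\alpha\beta}=2\ind_{\alpha=\beta}\Phi_\alpha+(\Phi_\alpha+\Phi_\beta)/N$. Lemma \ref{lem:drift}(ii) controls the second term. It also controls the first when $\alpha=\beta$, since the indicator cannot increase. When $\alpha\neq\beta$, the tokens meet in the next step with probability at most $2L\eps/N$. By \eqref{eq:jump}, the first term is then at most $4(\Phi_\alpha+\Phi_\beta)+CK^p$. This proves \eqref{eq:two}.

Identity \eqref{eq:q1} follows by expanding $\|\Pi h\|^2$. By Jensen's inequality, $(\Pi h)_l^2\le\sum_i\Pi_{li}h_i^2$. So we may bound the new $r_1$ by moving each mass $h_i^2$ with a token started at $i$. Likewise, we may bound the new $r_2$ by moving each mass $h_i^2k_j^2$ with two tokens that are independent given the game. This yields \eqref{eq:r}.
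\end{proof}

\section{Convergence to the stationary distribution}\label{sec:upper}

We start with a bound valid for every admissible $K$, which is needed for the cutoff.

\begin{proposition}\label{prop:allK}
Let $p=2$ and $\theta\le\min(1,k_2/K)$. With $c,C$ depending also on $K$ and $\theta$, for all $x,y\in\Z_N$,
\[
\EE_{x,y}\|X_t-Y_t\|^2\le Ce^{-ct/N}\sum_i(x_i-y_i)^2\big(1+\Phi_i(x)+\Phi_i(y)\big).
\]
\end{proposition}

\begin{proof}
Let $h=X_t-Y_t$. We know that $\D q_1\le0$ and $\D r_1\le-Br_1+C_1q_1$. Put $C_2=2C_1/B$. If $r_1\ge C_2q_1$, then $\D r_1\le-Br_1/2$.

Suppose instead that $r_1<C_2q_1$, and let $G=\{i:V_i\le4C_2\}$. Since $\bar V<C_2$, we have $|G|\ge3N/4$. Also $\sum_{i\notin G}h_i^2\le q_1/4$. As $h$ has zero sum, the Cauchy--Schwarz inequality gives
\[
\frac1N\sum_{\substack{i<j\\ i,j\in G}}(h_i-h_j)^2
=\frac{|G|}N\sum_{i\in G}h_i^2-\frac1N\Big(\sum_{i\notin G}h_i\Big)^2
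\ge\frac9{16}q_1-\frac1{16}q_1 .
\]
The ratings of the players in $G$ are bounded by a constant in both processes, so $a_{ij}\ge c$ for $i,j\in G$. By \eqref{eq:q1}, $\D q_1\le-c_1q_1$ for some $c_1>0$.

In both cases $\Gamma=q_1+\frac{c_1}{2C_1}r_1$ satisfies $\D\Gamma\le-c\Gamma$. Iterating proves the claim.
\end{proof}

For any $p$ and $\theta$, let $U(s)=\sinh^2\theta s+\sinh^{p+2}\theta s$. The inequality $a^2\tilde a^p\le a^{p+2}+\tilde a^{p+2}$ gives
\begin{equation}\label{eq:initial}
\sum_i(x_i-y_i)^2\big(1+\Phi_i(x)+\Phi_i(y)\big)\le C_{p,\theta}\sum_i\big(U(x_i-\rho_i)+U(y_i-\rho_i)\big).
\end{equation}

\begin{remark}\label{rmk:allK}
Take $Y_0\sim\pi$ and apply Lemma \ref{lem:drift}(iii) with exponents $2$ and $4$. For every $K<1/L$ and every small $\theta>0$, we get
\[
W_2^2(\Law(X_t),\pi)\le Ce^{-ct/N}\sum_i\EE e^{4\theta|X_0^i|},
\qquad\text{and so}\qquad d(t)^2\le CNe^{-ct/N},
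\]
with $c,C$ depending on $K$ and $\theta$, but not on $N$.
\end{remark}

For the rest of this section and throughout Section \ref{sec:lower}, we fix $\theta=1$ and an even $p$ with
\begin{equation}\label{eq:p}
\gamma p\ge11L+8 .
\end{equation}
We assume $K\le K_0$, where $K_0\le\min(1,k_2,k_p,k_{p+2},k_{2p})$ will be reduced finitely many times. Since $\eps\le2K$, this makes $\eps$ small uniformly in $N$.

Let $\omega_i=\Phi_i^{1/p}$. By \ref{A5} and \eqref{eq:avg}, for every $\delta>0$,
\begin{equation}\label{eq:omega}
|a_{ij}-b'(\rho_i-\rho_j)|\le C(\omega_i+\omega_j),\qquad
\frac1N\sum_j\omega_j\le2\omega_i,\qquad
\omega_i\le\delta+\delta^{1-p}\Phi_i .
\end{equation}
Inserting this in \eqref{eq:q1} gives, for every $\delta\in[K,1]$,
\begin{equation}\label{eq:sharp}
\D q_1\le-2\lambda q_1+C\sum_i(K+\omega_i)h_i^2
\le-(2\lambda-C_*\delta)q_1+C_*\delta^{1-p}r_1 .
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:rate}]
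We let $\delta$ decrease with time. Put
\[
\delta_t=\max\{\sqrt K,(1-\eps)^{t/(p-1)}\},\qquad \mu_t=C_*\delta_t^{1-p},
\]
and let $\Gamma_t=q_1+\mu_tr_1$, evaluated at $h=X_t-Y_t$. We have $\mu_{t+1}K^{p/2}\le C_*\delta_t$. Also $\mu_{t+1}\le\mu_t/(1-\eps)$, so $\mu_{t+1}(1-B\eps)\le\mu_t(1-(B-1)\eps)$. By \eqref{eq:r} and \eqref{eq:sharp}, the conditional expectation of $\Gamma_{t+1}$ is at most
\[
\big(1-\eps(2\lambda-C\delta_t)\big)q_1+\big(1-(B-2)\eps\big)\mu_tr_1
\le\big(1-\eps(2\lambda-C\delta_t)\big)\Gamma_t ,
\]
because $B-2\ge2L\ge2\lambda$. Since $\eps\sum_{s<t}\delta_s\le p+\sqrt K\eps t$, we obtain
\[
\EE\|X_t-Y_t\|^2\le Ce^{-2(\lambda-C\sqrt K)\eps t}\,\EE\Gamma_0 .
\]
Take $Y_0\sim\pi$ and bound $\Gamma_0$ by \eqref{eq:initial}. Lemma \ref{lem:drift}(iii), with exponents $2$ and $p+2$, gives $\EE U(Y_0^i-\rho_i)\le CK$. As $U(s)\le Cs^2e^{C|s|}$, part (i) follows. It implies the upper bound in (ii).
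\end{proof}

\section{Optimality of the rate}\label{sec:lower}

The construction of the eigenfunction has three steps:
\begin{itemize}
\item show that second derivatives of $P^tf$ decay faster than $e^{-\lambda\eps t}$ when $f$ has no linear part at $\rho$;
\item reduce the eigenvalue problem to linear functions, where it is nearly symmetric;
\item solve the reduced problem with an error independent of the dimension.
\end{itemize}
In this section $X_0=Y_0$, so $M_t$ is the Jacobian. With the weights evaluated at $x$, define
\[
\Psi_x(h,k)=q_2(h,k)+r_2(h,k),\qquad \Theta_x(u)=\sum_iu_i^2(\omega_i^2+\omega_i^p).
\]
For $\delta\in(0,1]$ we have
\begin{equation}\label{eq:Theta}
\Theta_x(u)\le\delta^2q_1(u)+2\delta^{2-p}r_1(u).
\end{equation}

\begin{lemma}\label{lem:second}
For $x,h,k\in\Z_N$, let $u(t)=D^2X_t(h,k)$ be the second derivative of $x\mapsto X_t$, with the pairs and scores held fixed. With $\tau=\eps t$,
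\begin{align*}
\EE_x\|u(t)\|^2&\le Ce^{C\tau}\Psi_x(h,k),\\
\EE_x\big[\Psi_{X_t}(M_th,M_tk)+\Theta_{X_t}(u(t))\big]&\le C\big(e^{-(2\lambda+\gamma)\tau}+Ke^{C\tau}\big)\Psi_x(h,k).
\end{align*}
\end{lemma}

\begin{proof}
Let $\Psi_0=\Psi_x(h,k)$. In the drift computations, $h,k,u$ stand for the current values of $M_th$, $M_tk$, $u(t)$. Write $q_2=J+G$, where $J=\sum_ih_i^2k_i^2$ and $G=\|h\|^2\|k\|^2/N$. Let $\Sigma_{ij}=(h_i^2+h_j^2)(k_i^2+k_j^2)$. By \eqref{eq:avg},
\begin{equation}\label{eq:sums}
\begin{gathered}
\frac1N\sum_{i<j}\Sigma_{ij}\le q_2,\qquad
\frac1N\sum_{i<j}\Sigma_{ij}(\Phi_i+\Phi_j)\le2r_2,\\
\frac1N\sum_{i<j}(u_i^2+u_j^2)(\Phi_i+\Phi_j)\le3r_1(u).
\end{gathered}
\end{equation}

When $i$ plays $j$, the increment of $h_i^2k_i^2$ is
\begin{multline*}
Ka_{ij}\big[-4h_i^2k_i^2+2h_ik_i(h_jk_i+h_ik_j)\big]+O(K^2\Sigma_{ij})\\
\le-\tfrac{15}4Ka_{ij}h_i^2k_i^2+8KL(h_j^2k_i^2+h_i^2k_j^2)+CK^2\Sigma_{ij}.
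\end{multline*}
Testing $H$ on the projection of $e_i$ onto $\Z_N$ gives $H_{ii}\ge\lambda(1-1/N)$. Using \eqref{eq:omega} and $J/N\le G$, we get
\[
\D J\le-\tfrac{15}4\lambda J+CG+C\sum_i\omega_ih_i^2k_i^2+CKq_2 .
\]
The product of the increments of $\|h\|^2$ and $\|k\|^2$ is $O(K^2\Sigma_{ij})$. So the first inequality in \eqref{eq:sharp} gives
\[
\D G\le-4\lambda G+\frac CN\sum_{i,j}(\omega_i+\omega_j)h_i^2k_j^2+CKq_2 .
\]
Let $\tilde q_2=J+A'G$, with $A'\ge1$ a large constant. Apply the last bound in \eqref{eq:omega} with a small constant $\delta$. For small $K_0$ this yields
\begin{equation}\label{eq:sys1}
\D\tilde q_2\le-3\lambda\tilde q_2+Cr_2 .
\end{equation}

In the same game, $u$ becomes
\[
\hat u=\Pi u-Kb''(x_i-x_j)(h_i-h_j)(k_i-k_j)(e_i-e_j).
\]
For $l\in\{i,j\}$ and $\delta\in(0,1]$ we therefore have
\[
\hat u_l^2\le(\Pi u)_l^2+\delta K(u_i^2+u_j^2)+C\delta^{-1}K\Sigma_{ij}.
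\]
Fix a small constant $\delta$. Combining this with \eqref{eq:sharp}, \eqref{eq:r}, \eqref{eq:jump} and \eqref{eq:sums} gives
\begin{align}
\D q_1(u)&\le-(2\lambda-\gamma)q_1(u)+C\big(r_1(u)+q_2\big),\label{eq:sys2}\\
\D r_1(u)&\le-(B-6)r_1(u)+Cr_2+CK\big(q_1(u)+q_2\big).\label{eq:sys3}
\end{align}

Inequalities \eqref{eq:sys1}--\eqref{eq:sys3} and the bound on $\D r_2$ in \eqref{eq:r} form a closed linear system, and $u(0)=0$. By Gronwall's inequality, all four expectations are at most $Ce^{C\tau}\Psi_0$. This proves the first claim. It also shows that the terms with a factor $K$ or $K^{p/2}$ contribute at most $CKe^{C\tau}\Psi_0$ to each expectation.

Without those terms the system is triangular. By \eqref{eq:p}, both $B-8L$ and $B-6$ exceed $\gamma p+3L+1$. Solving successively, we find, up to the error $CKe^{C\tau}\Psi_0$,
\begin{gather*}
\EE r_2+\EE r_1(u)\le Ce^{-(\gamma p+3L)\tau}\Psi_0,\\
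\EE q_2\le Ce^{-3\lambda\tau}\Psi_0,\qquad
\EE q_1(u)\le Ce^{-(2\lambda-\gamma)\tau}\Psi_0 .
\end{gather*}
To finish, use \eqref{eq:Theta} with $\delta=e^{-\gamma\tau}$, and recall that $\gamma\le\lambda\le L$.
\end{proof}

For a $C^2$ function $f:\Z_N\to\CC$, let $[f]$ be the least constant such that
\[
|D^2f(x)(h,k)|\le[f]\,\Psi_x(h,k)^{1/2}\qquad\text{for all }x,h,k\in\Z_N .
\]
The functions with $f(\rho)=0$, $Df(\rho)=0$ and $[f]<\infty$ form a Banach space $\B_0$ under this norm.

\begin{lemma}\label{lem:grad}
For $f\in\B_0$ and $x,u\in\Z_N$, we have $|Df(x)u|\le C[f]\,\Theta_x(u)^{1/2}$.
\end{lemma}

\begin{proof}
Let $x(s)\in\Z_N$ solve $\dot x=F(x)$ with $x(0)=x$. By Lemma \ref{lem:drift}(i), $\omega_i(x(s))\le e^{-4\gamma s}\omega_i(x)$. Hence $x(s)\to\rho$ and $\Theta_{x(s)}(u)\le e^{-8\gamma s}\Theta_x(u)$. By \eqref{eq:psi}, $|F_j|\le C\min(1,\omega_j)$. So at every point $y\in\Z_N$,
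\[
\Psi_y(u,F(y))\le C\sum_{i,j}w_{ij}u_i^2(\omega_j^2+\Phi_i+\Phi_j)\le C\Theta_y(u),
\]
where we used \eqref{eq:avg} and Jensen's inequality. The claim now follows from
\[
Df(x)u=-\int_0^\infty D^2f(x(s))\big(u,F(x(s))\big)\,ds. \qedhere
\]
\end{proof}

For matrices, $\|\cdot\|$ denotes the operator norm and $\|\cdot\|_\nu$ the Schatten norm of order $\nu$. Thus $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The transpose $\top$ involves no complex conjugation.

\begin{lemma}\label{lem:mean}
The matrix $\bar M_t=\EE_\rho M_t$ satisfies
\[
\|\bar M_t-(I-\eps H)^t\|+\|\bar M_t-\bar M_t^\top\|_2\le C\sqrt K\,e^{C\eps t}.
\]
\end{lemma}

\begin{proof}
Let $H(x)$ be defined like $H$, with $x$ in place of $\rho$. Then
\[
\bar M_{t+1}=(I-\eps H)\bar M_t+\eps\Delta_t,\qquad \Delta_t=\EE_\rho\big[(H-H(X_t))M_t\big].
\]
By \eqref{eq:omega} with $\delta=\sqrt K$,
\[
|(H-H(x))_{lj}|\le C\big(\sqrt Kw_{lj}+K^{(1-p)/2}\Omega_{lj}\big).
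\]
Apply \eqref{eq:two} to a token fixed at $l$ and to the token $\alpha_t$ that describes the $i$-th column of $M_t$. All weights vanish at $\rho$, so
\[
\EE w_{l\alpha_t}\le e^{2L\eps t}w_{li},\qquad \EE\Omega_{l\alpha_t}\le CK^{p/2}e^{2L\eps t}w_{li}.
\]
Thus $|(\Delta_t)_{li}|\le C\sqrt Ke^{2L\eps t}w_{li}$.

The matrix $I-\eps H$ is stochastic, with off-diagonal entries at most $L\eps/N$. Hence $0\le(I-\eps H)^s\le(1+L\eps s)w$ entrywise. Also $w^2\le3w$ entrywise. Summing the recursion gives
\[
\big|(\bar M_t-(I-\eps H)^t)_{li}\big|\le C\sqrt Ke^{C\eps t}w_{li}.
\]
Both bounds follow, since $\|w\|=2$ and $\bar M_t-\bar M_t^\top$ has zero diagonal.
\end{proof}

The next lemma is purely analytic. The use of regularized determinants in its proof is classical \cite{GK,Nik}.

\begin{lemma}\label{lem:analytic}
For each integer $\nu\ge2$ there is $\eta\in(0,1/2]$ with the following property in every dimension. Let $Q$ be a singular real symmetric matrix. Let $E(\zeta)$ be a matrix function that is analytic on $\{|\zeta|<4\}$, real for real $\zeta$, and satisfies
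\[
\|E(\zeta)\|\le\eta,\qquad\|E(\zeta)-E(\zeta)^\top\|_\nu\le\eta .
\]
Then $\cF(\zeta)=\zeta-Q-E(\zeta)$ is singular for some $|\zeta|<4$.
\end{lemma}

\begin{proof}
In this proof constants depend only on $\nu$. For a matrix $G$ with eigenvalues $g_n$, let
\[
\Delta(G)=\det(I-G)\exp\Big(\sum_{m=1}^{\nu-1}\frac{\operatorname{tr}G^m}m\Big)
=\prod_n(1-g_n)\exp\Big(\sum_{m=1}^{\nu-1}\frac{g_n^m}m\Big).
\]
By Weyl's inequality $\sum_n|g_n|^\nu\le\|G\|_\nu^\nu$. Hence $\log|\Delta(G)|\le C\|G\|_\nu^\nu$, and $\log|\Delta(G)|\ge-C$ if $\|G\|_\nu\le1/2$. If $I-G$ is invertible and $v,\tilde v$ are unit vectors, the derivative of $s\mapsto\Delta(G-sv\tilde v^*)$ at $0$ equals
\[
\Delta(G)\,\tilde v^*\Big((I-G)^{-1}-\sum_{m=0}^{\nu-2}G^m\Big)v .
\]
Cauchy's estimate on $|s|=1$ therefore gives Carleman's inequality
\begin{equation}\label{eq:carleman}
\log\|(I-G)^{-1}\|\le C(1+\|G\|_\nu^\nu)-\log|\Delta(G)| .
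\end{equation}

Suppose that $\cF$ is invertible on the whole disc, and write $\zeta=x+\mathrm iy$. Let $E_s=(E+E^\top)/2$ and $\cF_s=\zeta-Q-E_s$. For $|\zeta|\le3$, Cauchy's estimate gives $\|E_s(\zeta)-E_s(x)\|\le|y|/2$. Since $Q+E_s(x)$ is real symmetric, $\|\cF_s(\zeta)^{-1}\|\le2/|y|$ for $y\ne0$. Thus
\[
\cF=\cF_s(I-G),\qquad G=\tfrac12\cF_s^{-1}(E-E^\top),\qquad\|G(\zeta)\|_\nu\le\frac1{2|y|},
\]
and $\log|\Delta(G(\zeta))|$ is harmonic for $|\zeta|<3$, $y\neq0$.

Fix $|x|\le1$ and $0<y\le1$. On the disc with center $x+\mathrm i$ and radius $1-y/2$, this harmonic function is at most $Cy^{-\nu}$. At the center it is at least $-C$. By Harnack's inequality, it is at least $-Cy^{-\nu-1}$ at $x+\mathrm iy$. The lower half-plane is treated in the same way, and \eqref{eq:carleman} gives
\begin{equation}\label{eq:growth}
\log\|\cF(x+\mathrm iy)^{-1}\|\le C|y|^{-\nu-1}\qquad(|x|\le1,\ 0<|y|\le1).
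\end{equation}

Let $\phi=\pi/(3\nu+3)$, and consider the rhombus with vertices $\pm1$ and $\pm\mathrm i\tan\phi$. In it, $\operatorname{Re}(1\pm\zeta)^{-\nu-1}\ge\frac12|1\pm\zeta|^{-\nu-1}$. On its boundary, $|y|=\sin\phi\,\min_\pm|1\pm\zeta|$. By \eqref{eq:growth}, for a suitable $C'=C'(\nu)$ the subharmonic function
\[
\log\|\cF(\zeta)^{-1}\|-C'\operatorname{Re}\big[(1-\zeta)^{-\nu-1}+(1+\zeta)^{-\nu-1}\big]
\]
is non-positive on the boundary away from $\pm1$. It tends to $-\infty$ at $\pm1$, because $\cF^{-1}$ is continuous on the closed rhombus. By the maximum principle, $\|\cF(0)^{-1}\|\le e^{2C'}$.

On the other hand, a unit vector $v\in\ker Q$ satisfies $\|\cF(0)v\|\le\eta$. This is a contradiction if $\eta<e^{-2C'}$.
\end{proof}

Let $\Z_N^\CC$ be the complexification of $\Z_N$, and write $v\cdot z=\sum_iv_iz_i$.

\begin{proposition}[a slow eigenfunction]\label{prop:eigen}
There are an integer $T$ with $1\le\eps T\le C$, a number $\zeta_*\in\CC$, a unit vector $v\in\Z_N^\CC$ and $f_0\in\B_0$, such that $f(x)=v\cdot(x-\rho)+f_0(x)$ satisfies
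\[
P^Tf-P^Tf(\rho)=\zeta_*f,
\]
and
\[
|\zeta_*|\ge e^{-(\lambda+C\sqrt K)\eps T},\qquad[f_0]\le C,\qquad\|(H-\lambda)v\|\le C_0\sqrt K .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: block decomposition.} Let $T=\lceil\tau_0/\eps\rceil$, with $\tau_0\ge1$ chosen below, and let $\tau=\eps T$. Let $Q$ be the restriction of $(I-\eps H)^T$ to $\Z_N$. Its largest eigenvalue is $\sigma=(1-\eps\lambda)^T$.

Identify $v\in\Z_N^\CC$ with the function $v\cdot(x-\rho)$. On $\Z_N^\CC\oplus\B_0$ consider the operator $\cP f=P^Tf-P^Tf(\rho)$, with blocks $\cP_{11},\cP_{12},\cP_{21},\cP_{22}$. The displacement $X_T-x$ and the first two derivatives of $x\mapsto X_T$ are bounded by deterministic constants. So we may differentiate under the expectation:
\begin{align*}
D\cP f(x)h&=\EE_x\big[Df(X_T)M_Th\big],\\
D^2\cP f(x)(h,k)&=\EE_x\big[D^2f(X_T)(M_Th,M_Tk)+Df(X_T)u(T)\big].
\end{align*}
Lemmas \ref{lem:second} and \ref{lem:grad} give
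\[
\|\cP_{21}\|\le Ce^{C\tau},\qquad\|\cP_{22}\|\le C\big(e^{-(\lambda+\gamma/2)\tau}+\sqrt Ke^{C\tau}\big).
\]
Choose $\tau_0$ large, and then $K_0$ small, so that $\|\cP_{22}\|\le\sigma/2$. Now $\tau_0$ is a constant, so $c\le\sigma\le1$ and $\|\cP_{21}\|\le C$.

By \eqref{eq:r}, $\EE_\rho r_1(M_Th)\le CK^{p/2}\|h\|^2$. Then \eqref{eq:Theta} with $\delta=\sqrt K$ gives $\EE_\rho\Theta_{X_T}(M_Th)\le CK\|h\|^2$. By Lemma \ref{lem:grad}, $\|\cP_{12}\|\le C\sqrt K$. Finally, $\cP_{11}$ is the restriction of $\bar M_T^\top$, so $\|\cP_{11}-Q\|\le C\sqrt K$ by Lemma \ref{lem:mean}.

\emph{Step 2: the reduced problem.} For $|\zeta|>\sigma/2$, form the Schur complement
\[
\cF(\zeta)=\zeta-\cP_{11}-\cP_{12}(\zeta-\cP_{22})^{-1}\cP_{21}=\zeta-Q-E(\zeta).
\]
In a real orthonormal basis of $\Z_N$, we have $E(\zeta)=\sum_{n\ge0}E_n\zeta^{-n}$ with real matrices $E_n$. By Step 1, $\|E_n\|\le C\sqrt K(\sigma/2)^n$.

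Let $C_1$ be a large constant. On the circle $|\zeta|=C_1$, the matrix $\cF(\zeta)^{-1}$ is the $(1,1)$ block of $(\zeta-\cP)^{-1}$. Since $\cP^nf=P^{nT}f-P^{nT}f(\rho)$, this means that
\[
\cF(\zeta)^{-1}=\sum_{n\ge0}\zeta^{-n-1}\bar M_{nT}^\top\quad\text{on }\Z_N^\CC .
\]
By Lemma \ref{lem:mean}, $\|\cF^{-1}-(\cF^{-1})^\top\|_2\le C\sqrt K$ on this circle. The identity
\[
E-E^\top=\cF\big(\cF^{-1}-(\cF^{-1})^\top\big)\cF^\top
\]
and Cauchy's estimate then give $\|E_n-E_n^\top\|_2\le C\sqrt KC_1^n$.

We interpolate the two bounds on the coefficients, using $\|G\|_\nu\le\|G\|_2^{2/\nu}\|G\|^{1-2/\nu}$. For a large constant $\nu$ we get $\|E_n-E_n^\top\|_\nu\le C\sqrt K(2\sigma/3)^n$. Therefore
\[
\|E(\zeta)\|+\|E(\zeta)-E(\zeta)^\top\|_\nu\le C_2\sqrt K\qquad(|\zeta|\ge3\sigma/4).
\]

\emph{Step 3: the eigenfunction.} Take $\eta$ from Lemma \ref{lem:analytic}, and put $\varrho=C_2\sqrt K/\eta$. For small $K_0$ we have $4\varrho\le\sigma/4$, so the lemma applies to $\zeta\mapsto\varrho^{-1}\cF(\sigma+\varrho\zeta)$. It provides $\zeta_*$ with $|\zeta_*-\sigma|\le4\varrho$, and a unit vector $v$ with $\cF(\zeta_*)v=0$. Set $f_0=(\zeta_*-\cP_{22})^{-1}\cP_{21}v$. Then $\cP f=\zeta_*f$, and the bounds on $|\zeta_*|$ and $[f_0]$ follow.

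Moreover, $\|(Q-\sigma)v\|\le C\sqrt K$. Since $\sigma-(1-\eps\mu)^T\ge c(\mu-\lambda)$ for $\mu\in[\lambda,L]$, expanding $v$ in eigenvectors of $H$ gives the last bound.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
Take $f$ from Proposition \ref{prop:eigen}, and let
\[
\Lambda=1+\sup_{x\in\X,\ t\ge0}\EE_x\max_i\Phi_i(X_t).
\]
Lemma \ref{lem:grad} gives $\|Df\|^2\le C(1+\max_i\Phi_i)$. As each $\Phi_i$ is convex,
\[
|f(x)-f(y)|\le C\|x-y\|\big(1+\max_i\Phi_i(x)+\max_i\Phi_i(y)\big)^{1/2}.
\]
For $x\in\X$, couple $\delta_xP^{nT}$ and $\delta_\rho P^{nT}$ optimally. The Cauchy--Schwarz inequality gives
\[
|\zeta_*|^n|f(x)|=|P^{nT}f(x)-P^{nT}f(\rho)|\le C\Lambda^{1/2}d(nT).
\]
Since $d$ is non-increasing and $\eps T\le C$, for all $t\ge0$ we obtain
\begin{equation}\label{eq:lower}
d(t)\ge c\Lambda^{-1/2}e^{-(\lambda+C\sqrt K)\eps t}\sup_\X|f| .
\end{equation}

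The weights are bounded on $\X$, and $q_2(z,z)\le2\|z\|_\infty^2\|z\|^2$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
|f(\rho+z)|\ge|v\cdot z|-C\|z\|_\infty\|z\|\qquad(z\in\Z_N,\ \|z\|_\infty\le1).
\end{equation}
Some unit vector $z\in\Z_N$ satisfies $|v\cdot z|\ge1/\sqrt2$. Using a small constant multiple of it, we get $\sup_\X|f|\ge c$. Finally, $\Lambda\le CN$ by Lemma \ref{lem:drift}(iii), and \eqref{eq:lower} gives the result.
\end{proof}

\section{Cutoff}\label{sec:cutoff}

We return to an arbitrary fixed $K<1/L$. To show that the convergence is abrupt, we need the weights in Proposition \ref{prop:allK} to be $N^{o(1)}$ for all players at once.

\begin{lemma}\label{lem:max}
Let $\delta,D>0$. If $N$ is large enough, then for all $x\in\X$ and $t\ge0$,
\[
\PP_x\big(\|X_t-\rho\|_\infty>\delta\log N\big)\le N^{-D}.
\]
The same bound holds under $\pi$.
\end{lemma}

\begin{proof}
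Here constants may depend on $K$ and on the auxiliary parameters, but not on $N$. By Remark \ref{rmk:allK}, $\pi$ and all the laws $\delta_xP^t$ with $t\ge N^2$ lie within $W_2$-distance $Ce^{-cN}$ of $\delta_xP^{N^2}$. Since $\delta$ and $D$ are arbitrary, it suffices to treat $t\le N^2$.

Fix an integer $n\ge2$. Take $p=2$ and $\theta\le\min(1,k_2/K,k_{2n}/K)$. Lemma \ref{lem:drift}(iii) with exponent $2n$ shows that each $V_i(X_t)$ is bounded in $L^n$. Averaging part (ii) over fixed indices gives $\D\bar V\le-B\bar V+C$. Hence
\[
\bar V(X_t)\le C+\sum_{s<t}(1-B\eps)^{t-1-s}\xi_s,
\qquad\xi_s=\bar V(X_{s+1})-P\bar V(X_s).
\]
A game changes only two ratings, so \eqref{eq:jump} gives $\|\xi_s\|_{L^n}\le C/N$. By the inequalities of Burkholder and Minkowski, the sum has $L^n$ norm at most $CN^{-1/2}$. Thus, for a suitable constant $C_1$, the first time $t_*$ at which $\bar V>C_1$ satisfies $\PP_x(t_*\le N^2)\le CN^{2-n/2}$.

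Now fix $\chi>0$. Since $\EE S^{ij}\le b(2R)<1$, convexity gives $\EE e^{\chi K(S^{ij}-1)}\le1-c$. So a game against $j$ multiplies $e^{\chi z_i}$, on average, by at most
\[
(1-c)\,e^{\chi K(1-b(x_i-x_j))}.
\]
Suppose that $\bar V\le C_1$ and $z_i\ge M$. The proportion of opponents with $z_j>M/2$ is at most $2C_1/V(M/2)$. Against all the others, $b(x_i-x_j)\ge b(M/2-2R)$. As $b(+\infty)=1$, we can fix $M$ so large that the average of the above factor over $j\ne i$ is at most $1$.

If instead $z_i<M$, the next value of $e^{\chi z_i}$ is at most $e^{\chi(M+2K)}$. Consequently $\EE_x\exp(\chi(X^i_{t\wedge t_*}-\rho_i))\le C(1+t)$. The same argument applies to $-z_i$. For $t\le N^2$ we conclude that
\[
\PP_x\big(\|X_t-\rho\|_\infty>\delta\log N\big)\le CN^{2-n/2}+CN^{3-\chi\delta}.
\]
It remains to take $n$ and $\chi$ large.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $\mathcal I$ be a set of players. Suppose that $\EE_{x,y}(M_t)_{ii}\ge s$ for all $i\in\mathcal I$ and $x,y\in\X$. Then
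\[
d(t)^2\ge\lfloor|\mathcal I|/2\rfloor\,(s-L\eps t/N)_+^2 .
\]
\end{lemma}

\begin{proof}
Choose $\lfloor|\mathcal I|/2\rfloor$ disjoint pairs $(i_n,j_n)$ in $\mathcal I$, and independent uniform signs $\xi_n$. Let $g(\xi)$ be the mean of $X_t$ started from $\rho+\sum_n\xi_n(e_{i_n}-e_{j_n})\in\X$. The distance $W_2$ dominates the distance between means, so Bessel's inequality gives
\[
d(t)^2\ge\EE\Big\|g(\xi)-\int y\,\pi(dy)\Big\|^2\ge\sum_n\big\|\EE[\xi_ng(\xi)]\big\|^2 .
\]
Couple naturally the two processes that differ only in $\xi_n$. This shows that $\EE[\xi_ng(\xi)]$ is an average of vectors $\EE_{x,y}M_t(e_{i_n}-e_{j_n})$ with $x,y\in\X$. By \eqref{eq:offdiag}, its coordinate $i_n$ is at least $s-L\eps t/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
(i) In this part constants may depend on $K$. Remark \ref{rmk:allK} gives $\tmix(\eta)=O(N\log N)$. In each step a token moves with probability at most $2KL/N$, so $\EE(M_t)_{ii}\ge(1-2KL/N)^t$. Lemma \ref{lem:signs}, applied to the set of all players, yields
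\[
\tmix(\eta)\ge(1-o(1))\frac{N\log N}{4KL}.
\]

It remains to bound the width of the transition. Fix $\delta>0$ and $x\in\X$. Couple $X_t$ optimally with $Y\sim\pi$, and then run the natural coupling for $s$ further steps. Let $\mathcal G$ be the event that both $\|X_t-\rho\|_\infty$ and $\|Y-\rho\|_\infty$ are at most $\delta\log N$.

On $\mathcal G$ we apply Proposition \ref{prop:allK}, whose weights are at most $CN^{2\delta}$. Off $\mathcal G$ we use that the distance does not increase. Lemma \ref{lem:drift}(iii) with $p=4$ and small $\theta$ gives $\EE\|X_t-Y\|^4\le CN^2$. Lemma \ref{lem:max} gives $\PP(\mathcal G^c)\le2N^{-4}$ for large $N$. Hence
\[
d(t+s)^2\le CN^{2\delta}e^{-cs/N}d(t)^2+C/N,
\]
with $c$ independent of $\delta$.

Let $\eta<\eta'$, $t=\tmix(\eta')$ and $s=\lceil3\delta N\log N/c\rceil$. The right side tends to $0$, so $\tmix(\eta)\le t+s$ for large $N$. As $\delta$ is arbitrary, $\tmix(\eta)-\tmix(\eta')=o(N\log N)$. This proves (i).

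(ii) We use again $\theta=1$ and the exponent $p$ in \eqref{eq:p}, and constants are independent of $K$. The upper bound on $\tmix$ follows from Theorem \ref{thm:rate}(ii). For the lower bound, it suffices to show that $d(t)\to\infty$ when
\begin{equation}\label{eq:time}
t=\Big\lfloor\frac{\log N}{2\eps(\lambda+C_3\sqrt K)}\Big\rfloor
\end{equation}
and $C_3$ is a large constant. Let $C_0$ be as in Proposition \ref{prop:eigen}. For each $N$ one of two cases holds.

\begin{itemize}
\item Case 1: $\min_iH_{ii}\le\lambda+2C_0\sqrt K$. We have $|H_{ii}-H_{jj}|\le C|\rho_i-\rho_j|$. So \eqref{eq:noniso} with $\delta=\sqrt K$ gives a set $\mathcal I$ of $N^{1-o(1)}$ players with $H_{ii}\le\lambda+C\sqrt K$.

The entry $(M_t)_{ii}$ is at least the product of the factors $1-Ka_{ij}$ over the games of $i$, and $\log(1-Ka_{ij})\ge-Ka_{ij}/(1-KL)$. For initial points in $\X$, Lemma \ref{lem:drift}(iii) gives $\EE\omega_i\le C(e^{-2\gamma\eps s}+\sqrt K)$ at time $s$. By Jensen's inequality and \eqref{eq:omega}, for $i\in\mathcal I$,
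\[
\EE(M_t)_{ii}\ge\exp\Big(-\frac{(H_{ii}+C\sqrt K)\eps t+C}{1-KL}\Big)\ge ce^{-(\lambda+C\sqrt K)\eps t}.
\]
At the time \eqref{eq:time}, with $C_3$ large, this is at least $cN^{-1/2}$, whereas $L\eps t/N=O(\log N/N)$. Lemma \ref{lem:signs} gives
\begin{equation}\label{eq:final}
d(t)^2\ge N^{1-o(1)}e^{-2(\lambda+C\sqrt K)\eps t}.
\end{equation}

\item Case 2: $\min_iH_{ii}>\lambda+2C_0\sqrt K$. Let $v$ and $f$ be as in Proposition \ref{prop:eigen}, and write $|v|_1=\sum_i|v_i|$. The off-diagonal entries of $H$ have modulus at most $L/N$, so
\[
C_0\sqrt K\ge v^*(H-\lambda)v\ge2C_0\sqrt K-\frac LN|v|_1^2 .
\]
Thus $|v|_1\ge cK^{1/4}\sqrt N$. Take the sign vector of the real or of the imaginary part of $v$, center it, and divide it by $2$. One of these choices gives $z\in\Z_N$ with $\|z\|_\infty\le1$ and $|v\cdot z|\ge|v|_1/4$. Applying \eqref{eq:taylor} to $c'K^{1/4}z$, with $c'$ small, gives $\sup_\X|f|\ge c\sqrt{KN}$.

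Lemma \ref{lem:drift}(iii) with exponent $2p$ gives $\EE_x\max_i\Phi_i^2\le CN$, uniformly in time and in $x\in\X$. With Lemma \ref{lem:max} and the Cauchy--Schwarz inequality, this yields $\Lambda=N^{o(1)}$. Now \eqref{eq:lower} gives \eqref{eq:final} again.
\end{itemize}
If $C_3$ exceeds the constant in \eqref{eq:final}, then $d(t)\to\infty$, as required.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

We identified the exponential rate of convergence of the unmodified Elo process, up to a relative error $O(\sqrt K)$ that is uniform in the size of the league. We also showed that large leagues reach equilibrium abruptly for every admissible $K$. Three questions remain open.

\begin{itemize}
\item \emph{The rate at fixed $K$.} Our constants are exact only to leading order in $K$, and we have not tried to optimize $K_0$. The exact rate as $N\to\infty$ with $K$ fixed presumably involves a linearized mean-field equation.
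\item \emph{The cutoff window.} We proved that it is $o(N\log N)$. We do not know whether it is of order $N$.
\item \emph{Other match distributions.} The matrix $H$ has an obvious analogue on a weighted graph, but Lemma \ref{lem:drift} uses that all pairs of players meet.
\end{itemize}

\end{document}
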